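\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\eff}{eff}

\title{Reconstructing a Curie-Weiss Model of Unknown Size\\ from a Subset of Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the estimation of the coupling parameter $\beta$ of a Curie-Weiss model with $N$ spins from $n$ independent observations of $K$ of them. Ballesteros, Naumkin, and Toth proved asymptotic normality of estimators based on pair correlations, for fixed $N$ and away from the critical point. At high temperature, their estimators need $N$ or $K/N$ as an input. We show that $\beta$ and $N$ can be estimated together if and only if $K\geq4$, and we give estimators and matching lower bounds which are uniform in $K$ and $N$. For fixed $0<\beta<1$, consistent estimation of $\beta$ takes $n\gg N^6/K^4$ observations if $N$ is unknown, compared with $n\gg N^2/K^2$ if it is known. For fixed $\beta>1$, ignorance of $N$ costs at most a constant factor. For known $N$, we prove a Berry-Esseen bound which holds through the critical regime, determine exactly when the pair correlation is asymptotically efficient, and construct an estimator which is efficient in the remaining cases as well.
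\end{abstract}

\section{Introduction}

Spin models were devised to explain how a magnet becomes ordered when it is cooled. In the Ising model, each spin feels its neighbours on a lattice. In the Curie-Weiss model, it feels the average of all $N$ spins, with a strength set by a coupling parameter $\beta$. There is a phase transition at $\beta=1$, and the fluctuations of the model are classical \cite{EN}. When the spins are read as yes-or-no decisions, one obtains a model of social interaction \cite{BD} and of voting \cite{KT}, in which $\beta$ measures the cohesion of a group.

Much is known about estimating $\beta$ from complete configurations. Comets and Gidas \cite{CG} analysed the maximum likelihood estimator from one configuration, and the articles \cite{XM,MBCB} obtain limits of experiments for related models on graphs. Estimators from repeated observations appear in \cite{FVC,BMST,BNT1} and, for two interacting groups, in \cite{BFGT}.

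Our starting point is the article \cite{BNT2} by Ballesteros, Naumkin, and Toth, in which each of $n$ observations contains only $K$ votes. Its Theorems 14 and 19 state that two estimators, both functions of the empirical pair correlation, converge and are asymptotically normal as $n\to\infty$ for fixed $N$. An interval around $\beta=1$ is excluded, the limit of the estimators agrees with $\beta$ only as $N\to\infty$, and optimality is not addressed. Moreover, at high temperature the estimators require $N$ or the limit of $K/N$. This is a real restriction, because the number of people who influence each other need not be the number on an electoral register. Similar difficulties are known in other fields as the subsampling problem \cite{LPZ}.

In this article, we remove these restrictions. The main result, Theorem \ref{thm:unknown}, dispenses with knowledge of $N$. Let $\sigma/\sqrt n$ be the error in $\beta$ when $N$ is known, and let $\mu$ be the correlation between two votes. If $N$ is unknown, the optimal errors are of order
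\[
\frac{\sigma^2}{\sqrt n}\quad\text{for }\frac1N\qquad\text{and}\qquad\frac{\sigma+\sigma^2/\mu}{\sqrt n}\quad\text{for }\beta,
\]
until $n$ reaches the order $N^4\sigma^4$. From then on, $N$ is recovered exactly and the central limit theorem for known $N$ applies. Theorem \ref{thm:known} gives the order of $\sigma$ for all $K$ and $N$, together with a uniform normal approximation centred at the true $\beta$. Theorem \ref{thm:eff} shows that, for $K\geq4$ and large $N$, the pair correlation fails to be efficient precisely when $K$ is of order $(|\beta-1|+N^{-1/2})^{-1}$ and $\beta\geq1-O(N^{-1/2})$.

The distribution of $K$ spins has also been studied under the name of propagation of chaos \cite{JKLM,GLS}. The closest such work is by Jalowy, L\"owe, and Terveer \cite{JLT}. They show that for $\beta\leq1$ and $K\mu\to0$, pair correlations give the leading term of the divergence from independent spins. That moments capture the Fisher information at low signal-to-noise ratio was shown for Gaussian latent variable models in \cite{BBE}. We have to compare two dependent models, and $K\mu$ may have any size. The use of a fourth moment to detect finite size goes back to Binder \cite{Binder}, and moment matching is a standard tool for binomial mixtures \cite{TKV}. We also borrow the Hubbard-Stratonovich transformation, the integration by parts of Stein's method \cite{Stein}, and Le Cam's one-step construction \cite{vdV}.

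Section \ref{sec:model} introduces the model. Section \ref{sec:results} defines the estimators and states the theorems, which are proved in Section \ref{sec:proofs}. Standard facts are collected in the Appendix.

\section{The Curie-Weiss Model}\label{sec:model}

\begin{defn}
Let $N\in\IN$ and $\beta\geq0$. The \emph{Curie-Weiss model} is the distribution
\[
\IP_{\beta,N}(X_1=x_1,\dots,X_N=x_N):=Z_{\beta,N}^{-1}\exp\Big(\frac{\beta}{2N}\Big(\sum_{i=1}^Nx_i\Big)^2\Big),\qquad x\in\{-1,1\}^N,
\]
where $Z_{\beta,N}$ is the normalising constant.
\end{defn}

The model in \cite{BNT2} consists of several independent groups of this kind. All our results apply to each group separately, and estimators for different groups are independent. We therefore treat one group.

The high temperature, critical, and low temperature regimes are $\beta<1$, $\beta=1$, and $\beta>1$. We measure the distance from criticality by
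\[
\Delta:=|\beta-1|+N^{-1/2}.
\]
Let $m(\beta)$ be the largest solution of $\tanh(\beta x)=x$; the function $m$ is an increasing bijection from $(1,\infty)$ to $(0,1)$. With $S:=X_1+\dots+X_N$ and $N\geq2$, the pair correlation is
\[
\mu=\mu_N(\beta):=\IE_{\beta,N}X_1X_2=\frac{\IE_{\beta,N}S^2-N}{N(N-1)}.
\]
Its derivative is $\IV S^2/(2N^2(N-1))>0$, which equals $1/N$ at $\beta=0$. Setting $\mu_N(\beta):=\beta/N$ for $\beta<0$, we obtain an increasing $C^1$ bijection $\mu_N:\IR\to(-\infty,1)$.

\begin{notation}
We write $\IE$ for expectation, $\IV$ for variance, $\|\cdot\|_q$ for the $L^q$ norm, and $\Phi$ for the standard normal distribution function. An arbitrary constant $B\geq2$ is fixed throughout. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $B$ and on fixed exponents. They never depend on $\beta$, $N$, $K$, or $n$.
\end{notation}

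\section{Estimators Based on Subsets of Votes}\label{sec:results}

Let $2\leq K\leq N$. We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X:=(X_1,\dots,X_K)$. Write $\Sigma:=X_1+\dots+X_K$, let $p_\beta=p_{\beta,N}$ be the probability mass function of $X$, and let $I=I(\beta):=\IE(\dot p_\beta/p_\beta)^2$ be the Fisher information. A dot denotes differentiation in $\beta$.

\begin{defn}
For $j\leq K$, set
\[
P_j(X):=\binom Kj^{-1}\sum_{i_1<\dots<i_j\leq K}X_{i_1}\cdots X_{i_j},\qquad\bar P_j:=\frac1n\sum_{t=1}^nP_j(X^{(t)}).
\]
\end{defn}

We have $\Sigma^2=K+K(K-1)P_2$. Both estimators in \cite{BNT2} are functions of $\bar P_2$.

\subsection{The Pair Correlation Estimator}

\begin{defn}
Set $\hat\beta:=\mu_N^{-1}(\bar P_2)$, with $\hat\beta:=\infty$ if $\bar P_2=1$, and $\sigma^2:=\IV P_2/\mu_N'(\beta)^2$.
\end{defn}

\begin{thm}\label{thm:known}
Let $0\leq\beta\leq B$ and $2\leq K\leq N$.
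\begin{enumerate}
\item We have
\[
\sigma\asymp I^{-1/2}\asymp\begin{cases}\Delta+N\Delta^2/K&\text{if }\beta\leq1,\\[2pt]\big(1/N+\Delta/K+1/K^2\big)^{1/2}&\text{if }\beta>1.\end{cases}
\]
\item For all $n\in\IN$,
\[
\sup_{x\in\IR}\Big|\IP\Big\{\frac{\sqrt n\,(\hat\beta-\beta)}{\sigma}\leq x\Big\}-\Phi(x)\Big|\leq\frac{C}{\sqrt n}\Big(1+\frac\sigma\Delta\Big).
\]
\item For fixed $\beta<1$ and $N\to\infty$, uniformly in $K$,
\[
\sigma^2\sim2(1-\beta)^2\Big(1-\beta+\frac{\beta K}{N}\Big)^2\frac{N^2}{K(K-1)}.
\]
\end{enumerate}
\end{thm}

If $K/N$ has a positive limit, statement 3 gives the limiting variance in \cite[Theorems 14 and 19]{BNT2}.

\subsection{Efficiency}

The efficiency of $\hat\beta$ is $\eff:=1/(\sigma^2I)$. It is the squared correlation between $\Sigma^2$ and the score $\dot p_\beta/p_\beta$.

\begin{defn}
Split $\{1,\dots,n\}$ into sets $J_1,J_2$ whose sizes differ by at most one. Let $\beta_i$ be the positive part of $\hat\beta$ calculated from the observations in $J_i$. The \emph{one-step estimator} is
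\[
\hat\beta^{\mathrm{os}}:=\frac1n\sum_{i=1}^2\sum_{t\notin J_i}\Big(\beta_i+\frac{1}{I(\beta_i)}\frac{\dot p_{\beta_i}(X^{(t)})}{p_{\beta_i}(X^{(t)})}\Big),
\]
or $\infty$ if some $\beta_i$ is infinite.
\end{defn}

\begin{thm}\label{thm:eff}
Let $0\leq\beta\leq B$ and $2\leq K\leq N$. In limits, all parameters may vary.
\begin{enumerate}
\item If $K\leq3$, then $\eff=1$. In general, with $1/0:=\infty$,
\[
1-\eff\lesssim\min\Big\{(K\Delta)^2,\ \frac1{K\Delta},\ \frac1{N^2(1-\beta)_+^4}\Big\}.
\]
\item Along any sequence with $K\geq4$ and $N\to\infty$,
\[
\eff\to1\quad\iff\quad K\Delta+\frac1{K\Delta}+\sqrt N\,(1-\beta)_+\to\infty.
\]
\item Along any sequence with $(1+\sigma/\Delta)/\sqrt n\to0$, we have $\sqrt{nI}\,(\hat\beta^{\mathrm{os}}-\beta)\xrightarrow{\mathrm d}\mathcal N(0,1)$. Moreover, for all estimators $\check\beta$ and all $M>0$,
\[
\liminf\ \sup_{0\leq\beta'-\beta\leq M/\sqrt{nI}}nI\,\IE_{\beta',N}(\check\beta-\beta')^2\geq\frac1{1+4\pi^2/M^2}.
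\]
\end{enumerate}
\end{thm}

Thus, for fixed $\beta$ and $K\geq4$, the pair correlation loses information in exactly two situations as $N\to\infty$: $\beta=1$ with $K\asymp\sqrt N$, and $\beta>1$ with $K$ bounded.

\subsection{Estimators for an Unknown Population Size}

For $\rho\in(0,1)$ and an integer $\nu\geq4$, set
\[
b(\rho,\nu):=\mu_\nu^{-1}(\rho),\qquad F(\rho,\nu):=\IE_{b(\rho,\nu),\nu}X_1X_2X_3X_4-\rho^2.
\]
Also set $b(\rho,\infty):=m^{-1}(\sqrt\rho)$ and $F(\rho,\infty):=0$. By Lemma \ref{lem:F}, $F(\rho,\nu)$ decreases strictly to $0$ as $\nu$ grows.

\begin{defn}
Let $K\geq4$. If $\bar P_2\in(0,1)$, let $\hat N$ be the smallest $\nu\in\{K,K+1,\dots,\infty\}$ which minimises
\[
\big|F(\bar P_2,\nu)-(\bar P_4-\bar P_2^2)\big|,
\]
and set $\hat\beta^*:=b(\bar P_2,\hat N)$. Otherwise, set $\hat N:=\infty$ and $\hat\beta^*:=0$.
\end{defn}

These estimators use nothing but the sample. The correlations involved are ratios of one-dimensional integrals (see Section \ref{sec:mixing}), and $\hat N$ can be found by bisection.

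\begin{thm}\label{thm:unknown}
The distribution of $X$ determines $(\beta,N)$ among all pairs with $\beta>0$ and $N\geq K$ if and only if $K\geq4$. Now let $1/B\leq\beta\leq B$ and $4\leq K\leq N$, and set
\[
\sigma_*:=\sigma+\frac{\sigma^2}{\mu}.
\]
Then $\mu\asymp1/(N\Delta)$ for $\beta\leq1$ and $\mu\asymp\Delta$ for $\beta>1$, and we have the following bounds.
\begin{enumerate}
\item Let $0<\eta\leq\min\{1,c\Delta/\sigma_*\}$. With probability at least $1-C/(n\eta^2)$,
\[
\Big|\frac1{\hat N}-\frac1N\Big|\leq C\eta\sigma^2\qquad\text{and}\qquad|\hat\beta^*-\beta|\leq C\eta\sigma_*.
\]
\item $\IP\{\hat N\neq N\}\leq CN^4\sigma^4/n$. Hence Theorem \ref{thm:known}.2 holds for $\hat\beta^*$ in place of $\hat\beta$, with $CN^4\sigma^4/n$ added to the right-hand side.
\item There is a constant $A$, depending only on $B$, with the following property. Let $N\geq A$ and $n\leq N^4\sigma^4/A$. Set $\varepsilon:=\min\{n^{-1/2},(N\sigma^2)^{-1}\}$ and
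\[
\mathcal U:=\{(\beta',N')\in(0,\infty)\times\IN:\ |\beta'-\beta|\leq\Delta/2,\ N\leq N'\leq2N\}.
\]
Every estimator $\check N$ satisfies
\[
\sup_{(\beta',N')\in\mathcal U}\IP_{\beta',N'}\Big\{\Big|\frac1{\check N}-\frac1{N'}\Big|\geq c\varepsilon\sigma^2\Big\}\geq\frac14.
\]
If $\beta\notin(1,1+A/\sqrt N)$, then every estimator $\check\beta$ satisfies
\[
\sup_{(\beta',N')\in\mathcal U}\IP_{\beta',N'}\big\{|\check\beta-\beta'|\geq c\varepsilon\sigma_*\big\}\geq\frac14.
\]
\end{enumerate}
\end{thm}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
&$0<\beta<1$&$\beta=1$&$\beta>1$\\
\hline\hline
$\sigma$ ($N$ known)&$N/K$&$N^{-1/2}+1/K$&$K^{-1/2}$\\
\hline
$\sigma_*$ ($N$ unknown)&$N^3/K^2$&$N^{-1/2}+N^{1/2}/K^2$&$K^{-1/2}$\\
\hline
$n$ to approximate $N$: $N^2\sigma^4$&$N^6/K^4$&$1+N^2/K^4$&$N^2/K^2$\\
\hline
$n$ to recover $N$ exactly: $N^4\sigma^4$&$N^8/K^4$&$N^2+N^4/K^4$&$N^4/K^2$\\
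\hline
\end{tabular}
\caption{\label{tab}Orders of magnitude for fixed $\beta$, uniformly in $4\leq K\leq N$}
\end{table}

\begin{rem}
\begin{enumerate}
\item Take $\eta$ to be a multiple of $n^{-1/2}$. Then statements 1 and 3 match up to constants for $N^2\sigma^4\lesssim n\lesssim N^4\sigma^4$, and statement 2 takes over for larger $n$. The threshold $n\asymp N^2\sigma^4$ is the one for estimating $N$ with small relative error. Table \ref{tab} lists the orders for fixed $\beta$.
\item For fixed $0<\beta<1$ and $N\to\infty$, estimation of $\beta$ which is consistent uniformly over $\mathcal U$ is possible if and only if $nK^4/N^6\to\infty$. Even with $K\asymp N$, this takes $n\gg N^2$, whereas $n\to\infty$ suffices if $N$ is known. In contrast, $\sigma_*\asymp\sigma$ holds exactly when $K\Delta\gtrsim1$ and $\sqrt N(1-\beta)_+\lesssim1$.
\item We do not claim the lower bound for $\beta$ at each point of $(1,1+A/\sqrt N)$. On that interval, $\sigma_*$ has the same order as at $\beta=1$, so the rate is still optimal over the critical window as a whole. We do not determine the optimal constants in Theorem \ref{thm:unknown}.
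\end{enumerate}
\end{rem}

\section{Proofs of Theorems \ref{thm:known}, \ref{thm:eff}, and \ref{thm:unknown}}\label{sec:proofs}

We assume $0<\beta\leq B$; bounds at $\beta=0$ follow by continuity. The lemmas will sometimes be used with $B$ replaced by a larger constant depending only on $B$.

\subsection{The Mixing Variable}\label{sec:mixing}

Give $(H,X_1,\dots,X_N)$ the joint density proportional to $\exp(-Nh^2/(2\beta)+h\sum_ix_i)$. Then the spins have distribution $\IP_{\beta,N}$. Given $H$, they are independent with mean $\tanh H$, and given the spins, $H$ has distribution $\mathcal N(\beta S/N,\beta/N)$. Set
\[
\ell(u):=\ln\cosh\sqrt u,\qquad y(u):=\tanh^2\sqrt u,\qquad U:=H^2,\qquad Y:=y(U).
\]
Lemma \ref{lem:ell} lists the properties of $\ell$ and $y$ we use. We have $\IE P_{2j}=\IE Y^j$, and $U$ has density proportional to
\begin{equation}\label{eq:density}
u^{-1/2}e^{-NW(u)},\qquad W(u):=\frac u{2\beta}-\ell(u),\qquad u>0.
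\end{equation}
This defines the distributions of $U$ and $X$ for all real $N\geq1$, which we allow in this subsection and the next.

The convex function $W$ has its minimum on $[0,\infty)$ at $u_0:=\beta^2m(\beta)^2\leq B^2$. For $\beta\leq1$, $u_0=0$. For $\beta>1$, the identity $\int_0^{u_0}|\ell''|=(\beta-1)/(2\beta)$ gives $u_0\asymp\beta-1$. The size and the spread of $U$ will turn out to be
\[
a:=\begin{cases}\beta/(N\Delta)&\text{if }\beta\leq1,\\\Delta&\text{if }\beta>1,\end{cases}\qquad s:=\min\{a,N^{-1/2}\}=\begin{cases}\beta/(N\Delta)&\text{if }\beta\leq1,\\N^{-1/2}&\text{if }\beta>1.\end{cases}
\]
Set
\[
\xi:=\frac{U-u_0}s,\qquad\theta:=\frac{u_0}s,\qquad\Psi(z):=N\big(W(u_0+sz)-W(u_0)\big).
\]
Then $a\asymp s(1+\theta)\lesssim1$. The density $\varpi$ of $\xi$ on $(-\theta,\infty)$ is proportional to $w(z)e^{-\Psi(z)}$, where $w(z):=((1+\theta)/(z+\theta))^{1/2}$.

\begin{lem}\label{lem:density}
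\begin{enumerate}
\item $0\leq\Psi(z)\lesssim|z|+z^2$ and $\Psi'\geq-\theta/6$. For $|z|\geq1$, $|\Psi'(z)|\gtrsim1$.
\item $\IE e^{c|\xi|}\lesssim1$, and $\varpi\gtrsim1$ on $[1,6]$.
\item Let $f$ be continuous, with $\IE f(\xi)=0$ and $|f(z)|\leq(1+|z|)^j$. Set $\mathcal Af(z):=\varpi(z)^{-1}\int_z^\infty f\varpi$. Then $|\mathcal Af(z)|\lesssim(1+|z|)^j$, and for all $g\in C^1$ with bounded derivative,
\begin{equation}\label{eq:parts}
\IE f(\xi)g(\xi)=\IE\,\mathcal Af(\xi)g'(\xi).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We have $\Psi(0)=0$, $\Psi'(0)=(1-\beta)_+/(2\Delta)\leq1/2$, and $\Psi''(z)=Ns^2|\ell''(u_0+sz)|\in(0,1/6]$. For $|z|\leq1$, $\Psi''(z)\asymp Ns^2$. If $\beta>1$, then $Ns^2=1$. If $\beta\leq1$, then either $1-\beta\geq\Delta/4$ and $\Psi'(0)\geq1/8$, or $1-\beta<N^{-1/2}/3$ and $Ns^2\geq1/4$. Statement 1 follows by convexity.

In particular, $\Psi(z)\geq c(|z|-1)$. We have $w\asymp1$ on $[1,6]$, and for $z\geq-\theta$,
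\[
\int_z^{z+1}w\leq2\Big(\frac{1+\theta}{1+z+\theta}\Big)^{1/2}\leq2(1+|z|)^{1/2}.
\]
So $\int we^{-\Psi}\asymp1$, and statement 2 follows.

For $z\geq0$ and $t>0$, $\varpi(z+t)/\varpi(z)\leq e^{-c(t-1)}$, which gives the bound on $\mathcal Af(z)$. For $z<0$, use $\int_z^\infty f\varpi=-\int_{-\theta}^zf\varpi$. With $d:=z+\theta$ and $0<t<d$, we have $\varpi(z-t)/\varpi(z)\leq(d/(d-t))^{1/2}e^{-c(t-1)}$. The integral of this bound against $(1+t)^j$ is $O(1)$, as one sees by splitting it at $d/2$. Finally, \eqref{eq:parts} is an integration by parts without boundary terms.
\end{proof}

For a smooth function $g$, define
\[
D(g):=\Cov(U,Y)\Cov(g(U),Y^2)-\Cov(U,Y^2)\Cov(g(U),Y).
\]
Let $(U_i,Y_i)$, $i=1,2,3$, be independent copies of $(U,Y)$. Lemma \ref{lem:standard}.2, applied to $(1,U,g(U))$ and $(1,Y,Y^2)$, yields
\begin{equation}\label{eq:D}
D(g)=\frac16\IE\big(g[U_1,U_2,U_3]\,\Pi\big),\qquad\Pi:=\prod_{i<j}(U_i-U_j)(Y_i-Y_j)\geq0.
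\end{equation}
Here $g[U_1,U_2,U_3]$ is the second divided difference, which equals $g''/2$ at an intermediate point.

\begin{lem}\label{lem:moments}
\begin{enumerate}
\item $\IE U\asymp\mu\asymp a$, $\IE(1-Y)^2\asymp1-\mu\asymp1$, $\IE Y(1-Y)\asymp a$, $\|Y\|_q\lesssim a$, and $\|Y-\mu\|_q\lesssim s$. Also, $\IV U\asymp\IV Y\asymp\Cov(U,Y)\asymp s^2$ and $\IE\Pi\asymp-D(\ell)\asymp s^6$.
\item $\IE(\xi-\IE\xi)^3$ and $\Cov(\xi,\Psi(\xi))$ are $O(s/a)$.
\item There is a constant $c_0>0$ such that $\Cov(\xi,\Psi(\xi))\asymp s/a$ if $\theta\leq c_0$, and $-\Cov(\xi,\Psi(\xi))\asymp s/a$ if $\theta\geq1/c_0$ and $u_0\leq c_0$.
\end{enumerate}
\end{lem}

\begin{proof}
The upper bounds in statement 1 follow from Lemma \ref{lem:density}.2 and the boundedness of $y'$ and $\ell''$. For the lower bounds, write covariances as $\Cov(U,Y)=\frac12\IE(U_1-U_2)(Y_1-Y_2)$ and use \eqref{eq:D}. All integrands then have a fixed sign. Restrict the three copies of $\xi$ to $[1,2]$, $[3,4]$, and $[5,6]$. There, $U\asymp Y\asymp a$, while $y'(U)$, $-\ell''(U)$, and $1-Y$ are of order 1.

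Recall $s/a\asymp1/(1+\theta)$. For $\theta\leq1$, statement 2 follows from Lemma \ref{lem:density}. Since $\Psi'\geq-\theta/6$ everywhere and $\Psi'\gtrsim1$ on $[1,6]$, the same restriction gives $\Cov(\xi,\Psi(\xi))\geq c-C\theta$. This proves the first part of statement 3.

Now let $\theta\geq1$, so that $s=N^{-1/2}$. Set $\omega:=|\ell''(u_0)|\asymp1$. Then $\Psi(z)=\omega z^2/2+O(s|z|^3)$, and hence
\[
|e^{-\Psi(z)}-e^{-\omega z^2/2}|\lesssim s|z|^3e^{-c|z|}.
\]
For $z\geq-\theta/2$, we have $(1+z/\theta)^{-1/2}=1-z/(2\theta)+O(z^2/\theta^2)$. The region $z<-\theta/2$ contributes $O(e^{-c\theta})$ to each moment. Therefore, with $G\sim\mathcal N(0,1/\omega)$,
\[
\IE\xi^j=\IE\,G^j\Big(1-\frac G{2\theta}\Big)+O(\theta^{-2}+s).
\]
As $s=u_0/\theta$, the odd moments are $O(1/\theta)$, and
\[
\Cov(\xi,\Psi(\xi))=\frac\omega2\big(\IE\xi^3-\IE\xi\,\IE\xi^2\big)+O(s)=-\frac1{2\omega\theta}\Big(1+O\big(\theta^{-1}+u_0\big)\Big).
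\]
This proves the remaining claims.
\end{proof}

Differentiating \eqref{eq:density}, we obtain
\begin{equation}\label{eq:deriv}
\partial_\beta\IE g(U)=\frac N{2\beta^2}\Cov(g(U),U),\qquad\partial_N\IE g(U)=-\frac1N\Cov(g(U),\Psi(\xi)).
\end{equation}

\begin{lem}\label{lem:deriv}
Let $G(\beta,N)$ be either $\IE U$ or $\IE Y$.
\begin{enumerate}
\item $\partial_\beta G\asymp Ns^2/\beta^2$ and $|\partial_NG|\lesssim s^2/(Na)$.
\item If $N\geq2$ is an integer, then $|\partial_\beta^2G|\lesssim\partial_\beta G/\Delta$.
\item As $\beta\to0$, $G\to0$. As $\beta\to\infty$, $\IE U\to\infty$ and $\IE Y\to1$, uniformly in $N\geq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $G=\IE g(U)$, where $g(U)=g(u_0)+sg'(u_0)\xi+O(s^2\xi^2)$. Statement 1 follows from \eqref{eq:deriv} and Lemma \ref{lem:moments}. In the same way,
\[
\partial^2_\beta G+\frac2\beta\partial_\beta G=\frac{N^2}{4\beta^4}\IE\big(g(U)-G\big)(U-\IE U)^2=O\Big(\frac{N^2s^4}{\beta^4a}\Big).
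\]
Since $Ns^2/a\leq1/\Delta$, statement 2 follows for $\beta\geq1/2$. For $\beta<1/2$, we have $\Delta\asymp1$, $\partial_\beta G\asymp1/N$, and $\IE S^6\lesssim N^3+N^6\IE Y^3\lesssim N^3$. The $j$-th derivative of $\IE S^2$ is $(2N)^{-j}$ times a cumulant of $S^2$ of order $j+1$, so it is $O(N)$ for $j\leq2$. Now use $\IE Y=(\IE S^2-N)/(N(N-1))$ and $\IE U=\beta/N+\beta^2\IE S^2/N^2$.

The first limit in statement 3 follows from $G\asymp a$. For the others, compare the mass which the density $e^{-Nh^2/(2\beta)}\cosh^Nh$ gives to $[0,M]$ and to $[\beta,\beta+1]$. For $\beta\geq1$, this yields $\IP\{|H|\leq M\}\leq Me^{-N(\beta/2-M-2)}$.
\end{proof}

\subsection{The Information in a Subset of Votes}

Set
\[
r^2:=s^2+\frac aK+\frac1{K^2}.
\]

\begin{lem}\label{lem:P}
$\IV P_2\asymp r^2$ and $\|P_2-\mu\|_3\lesssim r$. If $K\geq4$, then $\|P_4-2\mu P_2+\mu^2\|_2\lesssim r^2$.
\end{lem}

\begin{proof}
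Let $\tau:=\tanh H$, and define $Q_j$ like $P_j$, with $X_i-\tau$ in place of $X_i$. Given $H$, the $Q_j$ are centred and orthogonal, with second moments $(1-Y)^j/\binom Kj$. Expanding the products gives
\begin{align*}
P_2&=Y+2\tau Q_1+Q_2,\\
P_4-2\mu P_2+\mu^2&=(Y-\mu)^2+4\tau(Y-\mu)Q_1+(6Y-2\mu)Q_2+4\tau Q_3+Q_4.
\end{align*}
Hence
\begin{equation}\label{eq:varP}
\IV P_2=\IV Y+\frac{4\,\IE Y(1-Y)}K+\frac{2\,\IE(1-Y)^2}{K(K-1)},
\end{equation}
and the first and last claims follow from Lemma \ref{lem:moments}.1. By Hoeffding's inequality, the conditional $L^q$ norms of $Q_1$ are $O(K^{-1/2})$. Together with $|Q_2|\lesssim Q_1^2+1/K$, this gives the second claim.
\end{proof}

Write $Tf:=\IE(f\mid X)$. Let $g^\perp$ be the residual of $g(U)$ after orthogonal projection onto the span of $1$ and $U$. The next lemma is the key estimate. It says that each further order of orthogonality costs a factor $s/r$ when we pass from $U$ to $X$.

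\begin{lem}\label{lem:smooth}
For each $q\geq1$, $\|T(U-\IE U)\|_q\lesssim s^2/r$. If $g\in C^2$ satisfies $|g''(u_0+sz)|\leq\Lambda(1+|z|)$ for all $z>-\theta$, then $\|Tg^\perp\|_q\lesssim\Lambda s^4/r^2$.
\end{lem}

\begin{proof}
By Taylor's formula and $\IV\xi\asymp1$, we have $|g^\perp|\lesssim\Lambda s^2(1+|\xi|)^3$. So it suffices to prove the following for $j=1,2$: if $f$ is continuous, $|f(z)|\leq(1+|z|)^3$, and $f(\xi)$ is orthogonal to all polynomials in $\xi$ of degree less than $j$, then
\begin{equation}\label{eq:claim}
\|Tf(\xi)\|_q\lesssim(s/r)^j.
\end{equation}
If $s^2\geq a/K+1/K^2$, this is Jensen's inequality. We assume the opposite inequality.

Given $U=u$, $X$ has the probability mass function $k_u:=2^{-K}\exp(\ell(u\Sigma^2)-K\ell(u))$. We first show that, under $k_u$,
\begin{equation}\label{eq:kernel}
\Big\|\frac{\partial_u^jk_u}{k_u}\Big\|_q\lesssim\Big(\frac{K^2}{1+Ku}\Big)^{j/2},\qquad j=1,2.
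\end{equation}
The two ratios equal $L_1$ and $L_1^2+L_2$, where
\[
L_1:=\Sigma^2\ell'(u\Sigma^2)-K\ell'(u),\qquad L_2:=\Sigma^4\ell''(u\Sigma^2)-K\ell''(u).
\]
They are even in $\Sigma$, so we may calculate with independent spins of mean $\tanh h$, $h:=\sqrt u$. Then $\|\Sigma-K\tanh h\|_q\lesssim\sqrt K$. If $Ku\leq1$, then $\|\Sigma\|_q\lesssim\sqrt K$, and \eqref{eq:kernel} follows from the boundedness of $\ell'$ and $\ell''$. If $Ku>1$, we use $|x|(1-\tanh|x|)\leq1$ and Lemma \ref{lem:ell} to obtain
\[
|L_1|=\frac{|\Sigma\tanh(h\Sigma)-K\tanh h|}{2h}\leq\frac{|\Sigma-K\tanh h|+1/h}{2h},\qquad|L_2|\leq\frac{|\Sigma|}{4h^3}+\frac K{4h^2}.
\]
Since $1/h\leq\sqrt K$ and $\|\Sigma\|_q\lesssim Kh$, \eqref{eq:kernel} follows again.

Our assumption gives $(Ks)^2\lesssim Ks(1+\theta)+1$, so $Ks\lesssim1+\theta$ and $Ka\lesssim(1+\theta)^2$. It follows that
\[
1+Ka\lesssim(1+KU)(1+|\xi|)^2.
\]
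Indeed, if $\theta\leq1$, the left-hand side is bounded. If $\theta>1$, then either $U>u_0/2\gtrsim a$ or $|\xi|\geq\theta/2$. As $r^2\leq2(1+Ka)/K^2$, we conclude that
\begin{equation}\label{eq:compare}
\frac{K^2}{1+KU}\lesssim\frac{(1+|\xi|)^2}{r^2}.
\end{equation}
Now apply \eqref{eq:parts} $j$ times to $\IE f(\xi)k_U(x)$. For $j=2$, this is permitted because $\IE\mathcal Af(\xi)=\IE f(\xi)\xi=0$. We obtain
\[
Tf(\xi)=s^j\,T\Big(\mathcal A^jf(\xi)\,\frac{\partial_u^jk_U(X)}{k_U(X)}\Big).
\]
Jensen's inequality, \eqref{eq:kernel}, \eqref{eq:compare}, and Lemma \ref{lem:density} yield \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:known}}

\begin{proof}
We take the statements in order.
\begin{enumerate}
\item The score is
\begin{equation}\label{eq:score}
\frac{\dot p_\beta}{p_\beta}=Tf_1,\qquad f_1:=\frac N{2\beta^2}(U-\IE U).
\end{equation}
The Cram\'er-Rao inequality and Lemmas \ref{lem:smooth}, \ref{lem:P}, and \ref{lem:deriv} give, for each $q\geq2$,
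\begin{equation}\label{eq:sigma}
\frac1\sigma\leq\sqrt I\leq\|Tf_1\|_q\lesssim\frac{Ns^2}{\beta^2r}\asymp\frac1\sigma.
\end{equation}
For $\beta>1$, this says $\sigma\asymp r$. For $\beta\leq1$, we have $r\asymp s+1/K$, so $\sigma\asymp\beta\Delta+N\Delta^2/K$. The factor $\beta$ can be dropped, since $N\Delta^2/K\geq\Delta/2$ for $\beta\leq1/2$.

\item Replacing $\beta$ by any $\beta'\geq0$ with $|\beta'-\beta|\leq\Delta/2$ changes $\Delta$, $\mu_N'$, $\sigma$, and $I$ by bounded factors. This follows from the explicit orders above; if $1$ lies between $\beta$ and $\beta'$, then $\Delta\leq2N^{-1/2}$ and the two expressions are comparable. By Lemma \ref{lem:deriv}.2, $|\mu_N''(\beta')|\lesssim\mu_N'(\beta)/\Delta$ for these $\beta'$, and $\mu_N''$ vanishes on $(-\infty,0)$.

Set $\delta:=\sigma/(\Delta\sqrt n)$. The event in the statement equals $\{\sqrt n(\bar P_2-\mu)/\sqrt{\IV P_2}\leq x'\}$, where
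\[
x':=\frac{\sqrt n\,\big(\mu_N(\beta+x\sigma/\sqrt n)-\mu_N(\beta)\big)}{\sigma\mu_N'(\beta)}.
\]
By Lemmas \ref{lem:P} and \ref{lem:standard}.1, its probability is $\Phi(x')+O(n^{-1/2})$. For $|x|\leq c/\delta$ and $c$ small, Taylor's formula gives $|x'-x|\leq C\delta x^2\leq|x|/2$. Hence $|\Phi(x')-\Phi(x)|\lesssim\delta x^2e^{-x^2/8}\lesssim\delta$. The case $|x|>c/\delta$ follows by monotonicity, as $\Phi(-c/\delta)\lesssim\delta$.

\item For $\beta=0$, the formula is exact. For $0<\beta<1$, we have $s\sim\beta/(N(1-\beta))$ and $\Psi(z)\to z/2$. So $\xi$ converges, with all its moments, to a $\chi^2_1$ variable. Thus $\mu\sim s$ and $\IV Y\sim\Cov(U,Y)\sim2s^2$. By \eqref{eq:deriv} and \eqref{eq:varP}, $\mu_N'(\beta)\sim1/(N(1-\beta)^2)$ and $\IV P_2\sim2(1+Ks)^2/(K(K-1))$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}

We first write $\Sigma^2$ as a conditional expectation. Set $L:=N-K$ and $V(h):=Nh^2/(2\beta)-L\ln\cosh h$. Given $X$, the density of $H$ is proportional to $e^{-V(h)+h\Sigma}$. Two integrations by parts yield
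\begin{equation}\label{eq:phi}
\Sigma^2=T\big(V'(H)^2-V''(H)\big)=T\phi(U),
\end{equation}
where
\[
\phi(u):=\frac{N^2u}{\beta^2}-\frac{4NL}\beta u\ell'(u)+L(L-1)y(u)+L-\frac N\beta.
\]
By \eqref{eq:score}, $\eff$ is the squared correlation of $T\phi(U)$ and $TU$. By \eqref{eq:sigma} and Lemma \ref{lem:P},
\begin{equation}\label{eq:vars}
\IV\,TU\asymp s^4/r^2,\qquad\IV\Sigma^2\asymp K^4r^2.
\end{equation}

\begin{proof}[Proof of statement 1]
The score is a function of $\Sigma^2$. For $K\leq3$, $\Sigma^2$ takes two values, so $\eff=1$.

We have $\phi''(0)=\frac43L(N/\beta-L+1)$ and $|\phi'''|\lesssim N^2/\beta$. As $u_0+sz\lesssim\Delta(1+|z|)$, Lemma \ref{lem:smooth} applies to $\phi$ with $\Lambda\asymp N(K+N\Delta)/\beta$. The difference $\Sigma^2-T\phi^\perp$ is an affine function of $TU$. Therefore,
\[
1-\eff\leq\frac{\|T\phi^\perp\|_2^2}{\IV\Sigma^2}\lesssim\frac{N^2(K+N\Delta)^2s^8}{\beta^2K^4r^6}.
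\]
Let $\beta\leq1$, and set $x:=K/(N\Delta)$. Use $r\geq1/K$ if $x\leq1$ and $r\geq s$ if $x>1$. This gives
\[
1-\eff\lesssim(N\Delta^2)^{-2}\min\{x^2,x^{-2}\}.
\]
Since $N\Delta^2\geq1$, $K\Delta=xN\Delta^2$, and $1-\eff\leq1$, all three bounds follow.

For $\beta>1$, the bound reads $(K+N\Delta)^2/(N^2K^4r^6)$. If $K\Delta\leq1$, then $K\leq N\Delta$, and $r\geq1/K$ gives $O((K\Delta)^2)$. If $K\Delta>1$, then $r^2\geq(K+N\Delta)/(NK)$ gives $O(1/(K\Delta))$.
\end{proof}

\begin{proof}[Proof of statement 2]
The implication from right to left follows from statement 1. For the converse, we pass to a subsequence along which $K\Delta$ is bounded away from $0$ and $\infty$ and $\sqrt N(\beta-1)\to\vartheta\in(-\infty,\infty]$. We show that $\eff$ does not tend to 1. Implied constants may now depend on the sequence.

Suppose $\vartheta=\infty$. Then $s=N^{-1/2}=o(\Delta)$, $K=o(N\Delta)$, and $r\asymp\Delta\asymp1/K$. The function $\phi(u)-4N^2uW'(u)^2$ has second derivative $O(NK)$, and $W'(u_0)=0$. So
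\[
\phi''(u_0)=8N^2u_0\ell''(u_0)^2+O(NK)\asymp N^2\Delta.
\]
By \eqref{eq:D} and $|\phi'''|\lesssim N^2$, we obtain $D(\phi)=\phi''(u_0)\IE\Pi/12+O(N^2s^7)\asymp N^2\Delta s^6$.

Since $\Cov(Tg(U),P_{2j})=\Cov(g(U),Y^j)$, the matrix of covariances between $(TU,\Sigma^2)$ and $(P_2,P_4)$ has determinant $D(\phi)$. The Cauchy-Schwarz inequality for Gram determinants and Lemma \ref{lem:P} yield
\[
D(\phi)^2\leq(1-\eff)\,\IV\,TU\cdot\IV\Sigma^2\cdot\IV P_2\cdot\IV(P_4-2\mu P_2)\lesssim(1-\eff)\,s^4K^4r^6.
\]
Hence $1-\eff\gtrsim\Delta^2/(K^4r^6)\asymp1$.

Suppose $\vartheta<\infty$. We may assume $K/\sqrt N\to\kappa\in(0,\infty)$. The variables $\zeta_N:=N^{1/4}H$ have bounded moments by Lemma \ref{lem:density}. Expanding $\ln\cosh$, we see that they converge in distribution to a variable $\zeta$ with density proportional to $\exp(\vartheta z^2/2-z^4/12)$. Moreover,
\[
N^{-1/2}\phi(z^2/\sqrt N)\to Q(z):=\big((\kappa-\vartheta)z+z^3/3\big)^2-(\kappa-\vartheta+z^2)
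\]
locally uniformly, with a polynomial bound which is uniform in $N$.

Assume $\eff\to1$. The variables $\Sigma^2/\sqrt N$ are bounded in $L^2$, and $\IV\,T\zeta_N^2\asymp1$ by \eqref{eq:vars}. So there are bounded numbers $d_N,d_N'$ such that
\[
\big\|T\big(N^{-1/2}\phi(U)-d_N\zeta_N^2-d_N'\big)\big\|_2\to0.
\]
We may assume that they converge to $d,d'$. Multiply by $e^{it\Sigma/\sqrt K}$ and take expectations. We have
\[
\IE\big(e^{it\Sigma/\sqrt K}\mid\zeta_N=z\big)=\Big(\cos\frac t{\sqrt K}+i\tanh\frac z{N^{1/4}}\sin\frac t{\sqrt K}\Big)^K\to e^{-t^2/2+it\sqrt\kappa z}
\]
locally uniformly in $z$. Thus $\IE(Q(\zeta)-d\zeta^2-d')e^{it\sqrt\kappa\zeta}=0$ for all $t\in\IR$. By the uniqueness of Fourier transforms, $Q(z)=dz^2+d'$. This is false, since $Q$ has degree 6.
\end{proof}

\begin{proof}[Proof of statement 3]
We have $\ddot p_\beta/p_\beta=Tf_2$ with $f_2:=f_1^2-\IE f_1^2-2f_1/\beta$. This variable is centred, so $f_2=(f_1^2)^\perp+\gamma f_1$, where
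\[
\gamma=\frac{\IE f_2U}{\IE f_1U}=\frac{\partial_\beta^2\IE U}{\partial_\beta\IE U}=O(1/\Delta)
\]
by Lemma \ref{lem:deriv}. Lemma \ref{lem:smooth} with $\Lambda=N^2/(2\beta^4)$ and \eqref{eq:sigma} give $\|Tf_2\|_2\lesssim I+\sqrt I/\Delta$. Together with $\|Tf_1\|_4^2\lesssim I$, this yields
\begin{equation}\label{eq:second}
\Big(\sum_x\big(\partial_\beta^2\sqrt{p_\beta(x)}\big)^2\Big)^{1/2}\lesssim I+\frac{\sqrt I}\Delta=o(I\sqrt n).
\end{equation}
The same bound holds at all non-negative points within $\Delta/2$ of $\beta$.

Let $h$ be any bounded sequence with $\beta':=\beta+h/\sqrt{nI}\geq0$. Then $|\beta'-\beta|=o(\Delta)$. As $\sqrt I$ is twice the Euclidean norm of $\partial_\beta\sqrt{p_\beta}$, \eqref{eq:second} implies $I(\beta')/I\to1$. The lower bound now follows from Lemma \ref{lem:standard}.4.

Set $\Xi(\beta):=(nI(\beta))^{-1/2}\sum_t(\dot p_\beta/p_\beta)(X^{(t)})$. By \eqref{eq:sigma} with $q=4$, $\Xi(\beta)\xrightarrow{\mathrm d}\mathcal N(0,1)$. Let $R_t:=2\big((p_{\beta'}/p_\beta)^{1/2}(X^{(t)})-1\big)$. Then $\IE R_t=-\IE R_t^2/4$, and by \eqref{eq:second},
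\[
n\,\IE\big(R_t-(\beta'-\beta)(\dot p_\beta/p_\beta)(X^{(t)})\big)^2\to0.
\]
With the fourth moment bound, this gives
\[
\sum_tR_t=h\Xi(\beta)-\frac{h^2}4+o_\IP(1),\qquad\sum_tR_t^2=h^2+o_\IP(1),\qquad\max_t|R_t|=o_\IP(1).
\]
So the log-likelihood ratio of $\beta'$ to $\beta$ is
\begin{equation}\label{eq:LAN}
2\sum_t\ln(1+R_t/2)=h\Xi(\beta)-h^2/2+o_\IP(1).
\end{equation}
By Lemma \ref{lem:standard}.5, the distributions of the sample under $\beta$ and $\beta'$ are mutually contiguous.

We expand the log-likelihood ratio of $\beta'+1/\sqrt{nI}$ to $\beta'$ in two ways. By \eqref{eq:LAN} at $\beta'$, it equals $\Xi(\beta')-1/2+o_\IP(1)$. By \eqref{eq:LAN} at $\beta$ with $h+1$ and $h$, it equals $\Xi(\beta)-h-1/2+o_\IP(1)$. Hence $\Xi(\beta')=\Xi(\beta)-h+o_\IP(1)$, and
\[
\beta'+\frac{\Xi(\beta')}{\sqrt{nI(\beta')}}=\beta+\frac{\Xi(\beta)+o_\IP(1)}{\sqrt{nI}}.
\]
This holds for every bounded sequence $h$, and hence uniformly for bounded $h$. Apply it to each half of the sample, conditionally on the other half, with $\beta'=\beta_i$. This is permitted because $\sqrt{nI}(\beta_i-\beta)$ is tight by Theorem \ref{thm:known}. Averaging the two expansions gives $\sqrt{nI}(\hat\beta^{\mathrm{os}}-\beta)=\Xi(\beta)+o_\IP(1)$.
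\end{proof}

\subsection{Proof of Theorem \ref{thm:unknown}}

By Lemma \ref{lem:deriv}, for each $\rho\in(0,1)$ and real $\nu\geq1$ there is a unique $b(\rho,\nu)>0$ such that $\IE Y=\rho$ under the parameters $(b(\rho,\nu),\nu)$. Let $F(\rho,\nu)$ be the value of $\IV Y$ under these parameters. This extends the earlier definitions to smooth functions.

\begin{lem}\label{lem:F}
Let $0<\rho\leq\rho^*<1$ and $\nu\geq1$. With constants depending only on $\rho^*$,
\[
-\partial_\nu F\asymp(\nu+\rho^{-2})^{-2},\quad|\partial_\rho F|\lesssim(\nu+\rho^{-2})^{-1/2},\quad|\partial_\rho b|\lesssim1+\frac1{\nu\rho^2},\quad|\partial_\nu b|\lesssim\frac1{\nu^2\rho}.
\]
As $\nu\to\infty$, $F(\rho,\nu)\to F(\rho,\infty)$ and $b(\rho,\nu)\to b(\rho,\infty)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:deriv}.3, $b$ is bounded in terms of $\rho^*$. So the earlier lemmas apply, with $a\asymp\rho$ and $s\asymp(\nu+\rho^{-2})^{-1/2}$. The bounds on the derivatives of $b$ follow from Lemma \ref{lem:deriv}.1 by implicit differentiation. By \eqref{eq:deriv},
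\[
\partial_\rho F=\frac{\Cov((Y-\rho)^2,U)}{\Cov(Y,U)}=O(s).
\]
For fixed $\rho$, the derivative in $\nu$ of the log-density of $U$ has the form $\ell(U)-\gamma U-\gamma'$. It is uncorrelated with $Y$, which determines $\gamma$. Hence
\[
\partial_\nu F=\Cov(Y^2,\ell(U)-\gamma U)=\frac{D(\ell)}{\Cov(U,Y)},
\]
and $-\partial_\nu F\asymp s^4$ by Lemma \ref{lem:moments}. The limits follow from $F\lesssim s^2$ and $|\rho-m(b)^2|=|\IE Y-y(u_0)|\lesssim s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
If $K\leq3$, then $p_{\beta,N}(x)=2^{-K}(1+\mu\sum_{i<j}x_ix_j)$. So all pairs $(b(\mu,\nu),\nu)$ give the same distribution. If $K\geq4$, the distribution determines $\mu$ and $F(\mu,N)$. By Lemma \ref{lem:F}, these determine $N$, and then $\beta$.

Now let $1/B\leq\beta\leq B$. The order of $\mu$ is given by Lemma \ref{lem:moments}. Set $\Gamma:=1/(Ns^2)$. The definitions and \eqref{eq:sigma} give
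\begin{equation}\label{eq:scales}
\Gamma\asymp1+\frac1{N\mu^2}\asymp\frac\Delta\mu,\qquad\sigma\asymp\Gamma r\gtrsim N^{-1/2},\qquad\frac1{N\mu}\lesssim\Delta.
\end{equation}

\begin{enumerate}
\item Write $\rho:=\bar P_2$. By Lemma \ref{lem:P} and Chebyshev's inequality, with probability at least $1-C/(n\eta^2)$ we have
\[
|\rho-\mu|\leq\eta r\qquad\text{and}\qquad|\bar P_4-2\mu\bar P_2+\mu^2-\IV Y|\leq\eta r^2.
\]
We work on this event. Since $\eta\leq1$, it implies $|\bar P_4-\rho^2-F(\mu,N)|\leq2\eta r^2$. By \eqref{eq:scales}, $\eta r\asymp\eta\sigma\mu/\Delta\leq c\mu$. For small $c$, we therefore have $\rho\asymp\mu$ and $\rho\leq(1+\mu)/2$, so Lemma \ref{lem:F} applies with $\rho^*$ depending only on $B$.

It gives $|F(\rho,N)-F(\mu,N)|\lesssim s\eta r\leq\eta r^2$. By the minimality of $\hat N$, $|F(\rho,\hat N)-F(\rho,N)|\lesssim\eta r^2$. Integrating the bound on $\partial_\nu F$, we obtain
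\[
\Big|\frac1{\hat N+\rho^{-2}}-\frac1{N+\rho^{-2}}\Big|\lesssim\eta r^2,
\]
including the case $\hat N=\infty$. With $\delta:=|1/\hat N-1/N|$, this is
\[
\delta\lesssim\eta r^2\Big(1+\frac1{N\rho^2}\Big)\Big(1+\frac1{\hat N\rho^2}\Big)\lesssim\eta r^2\Gamma^2+\frac{\eta r^2\Gamma}{\mu^2}\,\delta.
\]
By \eqref{eq:scales}, $\eta r^2\Gamma/\mu^2\asymp\eta\sigma^2/(\mu\Delta)\leq c$. For small $c$, the last term can be absorbed, and $\delta\lesssim\eta\sigma^2$. Finally, by Lemma \ref{lem:F},
\[
|\hat\beta^*-\beta|\leq|b(\rho,N)-b(\mu,N)|+|b(\rho,\hat N)-b(\rho,N)|\lesssim\Gamma\eta r+\frac\delta\mu\lesssim\eta\sigma_*.
\]

\item Take $\eta:=c_1/(N\sigma)^2$ with a small constant $c_1$. By \eqref{eq:scales}, $\eta\lesssim c_1/N$ and $\eta\sigma_*\lesssim c_1\Delta/N$, so statement 1 applies. It gives $|1/\hat N-1/N|\leq Cc_1/N^2<1/(N(N+1))$, which forces $\hat N=N$. On this event, $\hat\beta^*=\hat\beta$.

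\item We choose a small constant $c_1$, and then a large constant $A$. Set
\[
N':=N+\lfloor c_1\varepsilon N^2\sigma^2\rfloor.
\]
The number $c_1\varepsilon N^2\sigma^2$ lies between $c_1\sqrt A\geq1$ and $c_1N$. So the integer part is at least half of it, and $N<N'\leq(1+c_1)N$.

For $\nu\in[N,N']$, let $\beta_\nu$ be the coupling for which $\IE U$ under $(\beta_\nu,\nu)$ is the same as under $(\beta,N)$. By Lemma \ref{lem:deriv}, this defines a smooth curve with $\beta_\nu\lesssim1$. Since $a\asymp\IE U$, the quantities $a$, $s$, and $r$ change only by bounded factors along it. By \eqref{eq:deriv},
\begin{equation}\label{eq:slope}
\frac{d\beta_\nu}{d\nu}=\frac{2\beta_\nu^2}{\nu^2s}\,\frac{\Cov(\xi,\Psi(\xi))}{\IV\xi}.
\end{equation}
This is $O(1/(N^2\mu))$ by Lemma \ref{lem:moments}.2. So $|\beta_\nu-\beta|\lesssim c_1\Delta$, and for small $c_1$ we have $\beta_\nu\asymp1$ and $(\beta_{N'},N')\in\mathcal U$.

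Along the curve, the derivative of the log-density of $U$ is $\ell(U)$ minus an affine function of $U$. It is orthogonal to $1$ and $U$, so it equals $\ell^\perp$. The corresponding score of $X$ is $T\ell^\perp$. By Lemma \ref{lem:smooth}, $\|T\ell^\perp\|_2\lesssim s^4/r^2\asymp(N\sigma)^{-2}$. Therefore,
\[
\Big(\sum_x\big(\sqrt{p_{\beta_{N'},N'}(x)}-\sqrt{p_{\beta,N}(x)}\big)^2\Big)^{1/2}\leq\frac12\int_N^{N'}\|T\ell^\perp\|_2\,d\nu\leq Cc_1\varepsilon\leq\frac1{2\sqrt n}.
\]
Since $1/N-1/N'\asymp\varepsilon\sigma^2$, Lemma \ref{lem:standard}.3 proves the claim about $\check N$.

For $\check\beta$, we prove the claim with $\sigma$ and with $\sigma^2/\mu$ separately. First compare $(\beta,N)$ with $(\beta+c_1\varepsilon\sigma,N)$. By \eqref{eq:scales}, $\varepsilon\sigma\leq1/(N\sigma)\lesssim\Delta$, so the second pair lies in $\mathcal U$. The Fisher information is $O(\sigma^{-2})$ between the two, and Lemma \ref{lem:standard}.3 gives the lower bound $c\varepsilon\sigma$. If $\beta>1+1/A$, then $\mu\asymp1$ and $\sigma\lesssim1$, so $\sigma_*\asymp\sigma$ and the proof is complete.

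In the other cases, we use the curve. If $\beta\leq1$, then $\beta_\nu\leq1+Cc_1N^{-1/2}$, so $\theta\leq c_0$ along the curve for small $c_1$. If $1+A/\sqrt N\leq\beta\leq1+1/A$, then $\beta_\nu-1\asymp\beta-1$, so $\theta\geq1/c_0$ and $u_0\leq c_0$ along the curve for large $A$. In both cases, Lemma \ref{lem:moments}.3 shows that \eqref{eq:slope} has a fixed sign and absolute value of order $1/(N^2\mu)$. Hence $|\beta_{N'}-\beta|\asymp\varepsilon\sigma^2/\mu$, and Lemma \ref{lem:standard}.3 applies once more.\qedhere
\end{enumerate}
\end{proof}

\appendix
\section*{Appendix}

\begin{lem}\label{lem:ell}
On $[0,\infty)$, all derivatives of positive order of $\ell(u)$, $u\ell'(u)$, and $y(u)$ are bounded. We have $\ell'>0$, $y'>0$, $-1/6\leq\ell''<0$, $\ell'(0)=1/2$, $\ell''(0)=-1/6$, $y'(0)=1$, and $y''(0)=-4/3$. Moreover,
\[
\ell'(u)=\frac{\tanh\sqrt u}{2\sqrt u},\qquad|\ell''(u)|\leq\frac{\tanh\sqrt u}{4u^{3/2}}.
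\]
\end{lem}

\begin{proof}
The product formula for $\cosh$ gives $\ell(u)=\sum_{k\geq0}\ln\big(1+u/(\pi^2(k+1/2)^2)\big)$, and $y=1-e^{-2\ell}$. This yields the signs and the boundedness. The rest follows by differentiation, using $\ell''(u)=(1-y(u))/(4u)-\tanh\sqrt u/(4u^{3/2})$.
\end{proof}

\begin{lem}\label{lem:standard}
The following facts are standard.
\begin{enumerate}
\item (Berry-Esseen \cite[Section XVI.5]{Feller}.) If $V_1,\dots,V_n$ are i.i.d.\ with mean $0$ and variance $1$, then $\sup_x|\IP\{\sum_tV_t\leq x\sqrt n\}-\Phi(x)|\leq3\,\IE|V_1|^3/\sqrt n$.
\item (Composition formula \cite[Chapter 1]{Karlin}.) If $U_1,\dots,U_d$ are i.i.d.\ and $f_i(U_1),g_i(U_1)\in L^2$, then
\[
\det\big(\IE f_i(U_1)g_j(U_1)\big)_{i,j}=\frac1{d!}\IE\Big(\det\big(f_i(U_k)\big)_{i,k}\det\big(g_j(U_k)\big)_{j,k}\Big).
\]
\item (Two-point bound \cite[Chapter 2]{Tsybakov}.) If $\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2\leq1/(4n)$, then the $n$-fold products of $p$ and $p'$ have total variation distance at most $1/2$. Hence, if a real parameter differs by $d$ between $p$ and $p'$, then under one of them any estimator has error at least $d/2$ with probability at least $1/4$.
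\item (Van Trees inequality \cite{GL}, with a squared cosine prior.) Let $(p_\beta)$ be a smooth family of positive probability mass functions on a finite set, and let $J$ be a compact interval of length $d$. Every estimator based on $n$ observations satisfies $\sup_J\IE_\beta(\check\beta-\beta)^2\geq(n\sup_JI+4\pi^2/d^2)^{-1}$.
\item (Le Cam's first lemma \cite[Chapter 6]{vdV}.) If the log-likelihood ratio of $\IP_n'$ to $\IP_n$ converges in distribution under $\IP_n$ to $\mathcal N(-h^2/2,h^2)$ for some $h\in\IR$, then the two sequences are mutually contiguous.
\end{enumerate}
\end{lem}

\end{document}
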